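# The optimal speed of normal approximation in functional partial linear modeling with a doubling design

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast an estimator of the linear coefficient in semi-functional partial linear regression can approach the usual Gaussian limit. The law of the functional covariate is assumed to be doubling, the regression operators to be Hölder with a common exponent $\alpha$, and the errors and scalar covariates to have bounded conditional third and fourth moments, respectively. We prove a Berry–Esseen bound for the $k$-nearest-neighbour ($k$NN) least squares estimator that holds for any number of neighbours. For $\alpha\le1$ and an explicit local choice of that number, no estimator has a smaller worst-case error, up to a constant factor. If balls of radius $r$ have probability of order $r^\tau$ and $\alpha\le\tau<4\alpha$, the optimal order is $n^{-(4\alpha-\tau)/(4\alpha+2\tau)}$. When $\alpha<\tau<4\alpha$, it cannot be attained together with the optimal order for a larger exponent $\alpha'\le1$.

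**Keywords** $k$NN estimate · Functional data analysis · Partial linear regression · Berry–Esseen bound · Minimax lower bound

## 1 Introduction

We study the semi-functional partially linear regression model

$$Y=X^T\beta+m(\zeta)+\varepsilon ,\tag{1.1}$$

in which $X$ is a random vector in $\mathbb R^p$, the coefficient $\beta$ and the operator $m$ are unknown, and $\varepsilon$ is a centred error. The covariate $\zeta$ has law $\mu$ on a bounded separable subset $S$ of a space with semi-metric $d$. Thus $d$ is symmetric and obeys the triangle inequality, but may vanish at distinct points.

Aneiros-Pérez and Vieu (2006) carried the estimator of Robinson (1988) and Speckman (1988) over to this setting. Ling, Aneiros and Vieu (2020) introduced its $k$NN version. Their main theorem gives a central limit theorem and a law of the iterated logarithm for $\beta$, and a uniform rate for $m$. It requires, among other things, $k/\sqrt n\to\infty$ and $\sqrt n\,\phi^{-1}(k/n)^\alpha\to0$, where $\phi$ is a regularly varying small ball function and $\alpha$ is the Hölder exponent. It does not bound the error of the normal approximation.

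For a covariate in $\mathbb R^\tau$, the first-order theory is sharper. The bias is a product of two approximation errors (Donald and Newey 1994; Newey and Robins 2018), and strong undersmoothing inflates the variance (Cattaneo et al. 2018). For the closely related expected conditional covariance, the root-$n$ threshold is $\alpha=\tau/4$ (Robins et al. 2009). McClean et al. (2024) obtain the efficient Gaussian limit with cross-fitted $k$NN estimators when $\tau/4<\alpha\le1$. We claim no novelty for this threshold.

Less is known about the speed of convergence. Härdle et al. (2000, Chap. 5) give Berry–Esseen bounds for a scalar covariate, and Linton (1995) gives second-order expansions. Robinson (1995) and Chernozhukov et al. (2023) bound the approximation error for other semiparametric estimators. All these results concern particular procedures. Lower bounds over all procedures exist for other criteria, such as second-order quadratic risk (Golubev and Härdle 2000; Dalalyan et al. 2006) and coverage error for a mean (Hall and Jing 1995). To our knowledge, the best possible speed in the central limit theorem for $\beta$ has not been determined, even for a Euclidean covariate.

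We determine it for every doubling law $\mu$ and every $\alpha\le1$, under the Hölder and moment conditions of Sect. 3.1. The smallest worst-case distance between the law of $\sqrt n(T-\beta)$ and the usual Gaussian limit, over all estimators $T$, has the order

$$\frac1{\sqrt n}+\int\inf_{r\ge0}\Big\{\frac1{1+n\mu(B(z,r))}+\sqrt n\,r^{2\alpha}\Big\}\,d\mu(z),\tag{1.2}$$

where $B(z,r)$ is the closed ball. This order is attained by the estimator of Ling et al. (2020) when the number of neighbours is chosen locally, by a rule that uses $\alpha$ but not $\mu$. We also show that knowledge of $\alpha$ cannot in general be dispensed with.

Section 2 defines the estimators and Sect. 3 states the results. Their limitations are discussed in Sect. 4, and all proofs are in Sect. 5.

## 2 Model and estimators

We observe $n\ge2$ independent copies $(Y_i,X_i,\zeta_i)$ of $(Y,X,\zeta)$. For $r\ge0$ and $1\le k\le n$, put

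$$N_i(r)=\#\{j\le n:\ d(\zeta_i,\zeta_j)\le r\},\qquad H_{n,k}(\zeta_i)=\min\{r\ge0:\ N_i(r)\ge k\}.$$

Let $k_1,\dots,k_n\in\{1,\dots,n\}$ be measurable functions of $(\zeta_1,\dots,\zeta_n)$, and write $H_i=H_{n,k_i}(\zeta_i)$. Given a kernel $K$, let $\mathbf W$ be the matrix with entries

$$\omega_{ij}=\frac{K(d(\zeta_i,\zeta_j)/H_i)}{\sum_{l=1}^nK(d(\zeta_i,\zeta_l)/H_i)},$$

where $0/0=0$ and $K(\infty)=0$. Let $\mathbf X$ and $\mathbf Y$ have rows $X_i^T$ and $Y_i$. With $\widetilde{\mathbf X}=(\mathbf I-\mathbf W)\mathbf X$ and $\widetilde{\mathbf Y}=(\mathbf I-\mathbf W)\mathbf Y$, define

$$\widehat\beta_n=(\widetilde{\mathbf X}^T\widetilde{\mathbf X})^{-1}\widetilde{\mathbf X}^T\widetilde{\mathbf Y},\tag{2.1}$$

and set $\widehat\beta_n=0$ if the matrix is singular. The choice $k_1=\dots=k_n=k$ gives the estimator of Ling et al. (2020).

For $t\ge1$, we write $\widehat\beta_n^{(t)}$ for (2.1) when $k_i$ is the smallest minimiser of

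$$k\mapsto \frac1k+\frac{\sqrt n}{t}H_{n,k}(\zeta_i)^{2\alpha},\qquad 1\le k\le n.\tag{2.2}$$

The main case is $t=1$.

*Remark 1* Kpotufe (2011) chose $k$ locally, under a doubling condition, to estimate a regression function. Criterion (2.2) serves a different purpose. Its first term measures the inflation of the variance of $\sqrt n\,\widehat\beta_n$, and its second term measures the bias.

## 3 Asymptotic and finite-sample properties

Write $\varphi_z(r)=\mu(B(z,r))$, $g(\zeta)=E(X\mid\zeta)$ and $\eta=X-g(\zeta)$, and set

$$\Sigma=E(\eta\eta^T),\qquad\Omega=E(\varepsilon^2\eta\eta^T),\qquad V=\Sigma^{-1}\Omega\Sigma^{-1}.$$

If $\varepsilon$ has variance $\sigma^2$ and is independent of $(X,\zeta)$, then $V=\sigma^2\Sigma^{-1}$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

### 3.1 Technical assumptions

Fix $D\ge1$, $\alpha>0$, $L>0$ and $M\ge p(p+2)$.

(A1) *Doubling.* For all $z\in S$ and $r>0$, $0<\varphi_z(2r)\le D\varphi_z(r)$.

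(A2) *Kernel.* The function $K:[0,\infty)\to[0,\infty)$ is nonincreasing, vanishes on $(1,\infty)$, and has $K(1/2)>0$. We put $\kappa=K(0)/K(1/2)$.

(A3) *Smoothness.* Each $f\in\{m,g_1,\dots,g_p\}$ satisfies $|f(z)-f(z')|\le L\,d(z,z')^\alpha$ on $S$.

(A4) *Moments.* Almost surely, $E(\varepsilon\mid X,\zeta)=0$, $E(|\varepsilon|^3\mid X,\zeta)\le M$ and $E(\|\eta\|^4\mid\zeta)\le M$. The eigenvalues of $\Sigma$ and $\Omega$ are at least $1/M$.

*Remark 2* Assumption (A1) allows atoms, ties between distances and a local dimension that varies over $S$. Like the regular variation assumed by Ling et al. (2020), it excludes exponentially small ball probabilities. The errors may be heteroscedastic.

### 3.2 Main results

Let $\mathcal P$ be the set of laws obeying (1.1), (A3) and (A4), with $\zeta\sim\mu$ and arbitrary $\beta$. Let $\mathcal P^0\subset\mathcal P$ be the Gaussian linear model in which $m=0$, $g=0$, and $(X,\varepsilon)$ is standard normal and independent of $\zeta$. For an estimator $T$, put

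$$\Delta_n(T)=\sup_{P\in\mathcal P}\ \sup_{\mathcal C}\big|P\{\sqrt n(T-\beta)\in\mathcal C\}-N(0,V)(\mathcal C)\big|,$$

where $\mathcal C$ ranges over convex Borel subsets of $\mathbb R^p$, and $\beta$ and $V$ are those of $P$. Define $\Delta_n^0(T)$ in the same way from $\mathcal P^0$. Finally, put

$$\gamma_{n,t}(z)=\inf_{r\ge0}\Big\{\frac1{1+n\varphi_z(r)}+\frac{\sqrt n}{t}r^{2\alpha}\Big\},\qquad\Gamma_n(t)=\int\gamma_{n,t}\,d\mu .$$

Both quantities are at most 1. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p,D,\alpha,L,M,\kappa$.

**Theorem 1** *Assume (A1)–(A4).*

*(i) With $e_i=k_i^{-1}+\sqrt nH_i^{2\alpha}$, for every $n\ge2$,*

$$\Delta_n(\widehat\beta_n)\le C\Big\{\frac1{\sqrt n}+\frac1n\sum_{i=1}^nE\big[E(e_i^2\mid\zeta_i)^{1/2}\big]\Big\}.$$

*(ii) For every $n\ge2$ and $t\ge1$,*

$$\Delta_n(\widehat\beta_n^{(t)})\le C\{n^{-1/2}+t\Gamma_n(t)\},\qquad\Delta_n^0(\widehat\beta_n^{(t)})\le C\{n^{-1/2}+\Gamma_n(t)\}.$$

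*(iii) Suppose also that $E(|\varepsilon|^q\mid X,\zeta)$ and $E(\|\eta\|^q\mid\zeta)$ are bounded for some $q>4$, and let $\nu>2/q$. If, almost surely, $\min_ik_i\ge n^\nu$ for large $n$ and $\sum_iH_i^{2\alpha}=o(\sqrt{n\log\log n})$, then for $j=1,\dots,p$,*

$$\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}|\widehat\beta_{nj}-\beta_j|=V_{jj}^{1/2}\quad a.s.$$

The next theorem applies to every estimator, including randomised ones and those that know $\mu,\alpha,L$ and $M$.

**Theorem 2** *Assume (A1) and $\alpha\le1$. For every $n\ge2$ and every estimator $T$:*

*(i) $\Delta_n(T)\ge c\{n^{-1/2}+\Gamma_n(1)\}$.*

*(ii) If $t\ge1$ and $\Delta_n^0(T)\le c\,\Gamma_n(t)$, then $\Delta_n(T)\ge c\min\{t\Gamma_n(t),\Gamma_n(t)^{1/2}\}$.*

*Both statements remain true if $\mathcal C$ is restricted to half-spaces and $\mathcal P$ to laws under which $\varepsilon$ is independent of $(X,\zeta)$.*

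Under (A1), (A2) and $\alpha\le1$, the two theorems give the order (1.2):

$$\inf_T\Delta_n(T)\asymp\Delta_n(\widehat\beta_n^{(1)})\asymp n^{-1/2}+\Gamma_n(1).$$

When $n^{-1/2}\le\Gamma_n(t)\le t^{-2}$, their second parts also give matching orders for the trade-off between accuracy on $\mathcal P^0$ and accuracy on $\mathcal P$.

**Corollary 1** *Assume (A2)–(A4) and let $r_0=\operatorname{diam}S>0$. Suppose that $\varphi_z(r)\asymp\phi(r)$ uniformly in $z\in S$ and $0<r\le r_0$, where $\phi:[0,r_0]\to[0,1]$ is an increasing bijection, regularly varying at 0 with index $\tau>0$. Constants may now depend on $\phi$ and on this comparison.*

*(i) For a common deterministic number $k$ of neighbours,*

$$\Delta_n(\widehat\beta_n)\le C\Big\{\frac1{\sqrt n}+\frac1k+\sqrt n\,\phi^{-1}(k/n)^{2\alpha}\Big\}.$$

*The conclusion of Theorem 1(iii) holds under its moment condition if $k\ge n^\nu$ with $\nu>2/q$ and $\sqrt n\,\phi^{-1}(k/n)^{2\alpha}=o(\sqrt{\log\log n})$.*

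*(ii) If $\phi(r)=(r/r_0)^\tau$, $\alpha\le1$ and $\rho=(4\alpha-\tau)/(4\alpha+2\tau)$, then*

$$\inf_T\Delta_n(T)\asymp\begin{cases}n^{-1/2},&\tau\le\alpha,\\ n^{-\rho},&\alpha<\tau<4\alpha,\\ 1,&\tau\ge4\alpha.\end{cases}$$

*For $\tau<4\alpha$, this order is attained with the common value $k=\lceil n^\rho\rceil$.*

*(iii) In the setting of (ii), let $\alpha<\tau<4\alpha$ and $\alpha<\alpha'\le1$. There is $\epsilon>0$ such that any sequence of estimators attaining the optimal order for exponent $\alpha'$ satisfies $\Delta_n(T)\ge n^{-\rho+\epsilon}$ for exponent $\alpha$ and all large $n$.*

For Lipschitz operators, the optimal speeds in dimensions $\tau=1,2,3$ are therefore $n^{-1/2}$, $n^{-1/4}$ and $n^{-1/10}$.

*Remark 3* Corollary 1(i) contains parts (i) and (ii) of Theorem 1 of Ling et al. (2020), provided the positive factor in their small ball assumption is bounded away from zero. Asymptotic normality now needs only $k\to\infty$ and $\sqrt n\,\phi^{-1}(k/n)^{2\alpha}\to0$. The difference matters. Their assumption (A2) gives $\phi(r)\le Cr$ near zero, so $k/\sqrt n\to\infty$ and $\sqrt n\,\phi^{-1}(k/n)^\alpha\to0$ cannot both hold when $\alpha\le1$.

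*Remark 4* We do not improve their uniform rate for $m$. Their argument for it uses $\widehat\beta_n$ only through its almost sure rate, which Theorem 1(iii) supplies. One may therefore estimate $m$ with a second number of neighbours, chosen for that purpose.

## 4 Concluding remarks

For doubling designs and $\alpha\le1$, the $k$NN least squares estimator approaches its Gaussian limit as fast as any estimator can, in the worst case over $\mathcal P$. It needs neither sample splitting nor a higher-order bias correction. We have not treated studentised statistics, different exponents for $m$ and $g$, or designs that are not doubling. The upper bounds hold for all $\alpha>0$. We give no lower bound for $\alpha>1$, where (A3) may force the operators to be constant.

## 5 Proofs

The estimator contains a degenerate bilinear form of size $k^{-1/2}$. Treating it as a remainder would not give the term $1/k$, so we keep it inside a conditionally independent sum, where it only perturbs the variance.

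The lower bound uses random-sign mixtures, as in Robins et al. (2009), and is in the spirit of the constrained risk inequality of Brown and Low (1996). Its key step is that an estimator with small $\Delta_n^0$ must nearly reproduce a Neyman–Pearson test, and so inherits the bias of that test under the mixture.

We write $E'$ for expectation given $\zeta_1,\dots,\zeta_n$. For $q\ge2$ and independent centred vectors $U_j$ with bounded $q$th moments, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$E\Big\|\sum_jc_jU_j\Big\|^q\le C_q\Big(\sum_jc_j^2\Big)^{q/2}.\tag{5.1}$$

### 5.1 Some technical lemmas

Define

$$D_i=\sup_{r\ge0}\frac{N_i(2r)}{N_i(r)},\qquad\Lambda_i=\sup_{r\ge0}\max\Big\{\frac{N_i(r)}{1+n\varphi_{\zeta_i}(r)},\frac{1+n\varphi_{\zeta_i}(r)}{N_i(r)}\Big\}.$$

Both are at least 1.

**Lemma 1** *For every $q\ge1$, $E(\Lambda_i^q\mid\zeta_i)\le C_q$. Under (A1), $D_i\le D\Lambda_i^2$.*

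*Proof* Given $\zeta_i$, the process $N_i(r)$ is distributed as $1+U(\varphi_{\zeta_i}(r))$, where $U(u)$ counts how many of $n-1$ independent uniform variables lie in $[0,u]$. The variable $U_\ell=U(\ell/(n-1))$ is binomial with mean $\ell$. If $\ell\le(n-1)u\le\ell+1$, then $1+\ell\le1+nu\le3+2\ell$. Hence

$$\Lambda_i\le\max\Big\{\max_{\ell\ge1}\frac{1+U_\ell}\ell,\ \max_{\ell\ge0}\frac{3+2\ell}{1+U_\ell}\Big\}.$$

Let $x\ge4$. Since $E2^{U_\ell}\le e^\ell$, we have $P(1+U_\ell>x\ell)\le2(e2^{-x})^\ell$. The inequality $3+2\ell>x(1+U_\ell)$ forces $\ell>(x-3)/2$ and $U_\ell<\ell/2$, and the last event has probability at most $e^{-\ell/8}$. Summing over $\ell$ gives $P(\Lambda_i>x\mid\zeta_i)\le Ce^{-x/16}$. The bound on $D_i$ follows from the definitions. □

Put $\mathbf A=(\mathbf I-\mathbf W)^T(\mathbf I-\mathbf W)$, $\mathbf B=\mathbf I-\mathbf A$ and $s_j=\sum_i|B_{ij}|$. For a function $f$ on $S$, write $\mathbf f=(f(\zeta_i))_{i\le n}$ and $\bar{\mathbf f}=(\mathbf I-\mathbf W)\mathbf f$.

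**Lemma 2** *Under (A2), for any $f$ satisfying the inequality in (A3),*

$$\sum_i|B_{ii}|+\|\mathbf W\|^2+\|\mathbf B\|^2\le C\sum_i\frac{D_i^3}{k_i},\qquad\sum_js_j^2\le C\sum_iD_i^2,$$

$$\|\bar{\mathbf f}\|^2+\|\mathbf A\mathbf f\|^2\le C\sum_iD_i^2H_i^{2\alpha}.$$

*Proof* Let $w_i=\kappa/N_i(H_i/2)$. Then $\omega_{ij}\le w_i\le\kappa D_i/k_i$ and $w_iN_i(2H_i)\le\kappa D_i^2$.

The symmetric matrix $\mathbf G=\mathbf W\mathbf W^T$ has $0\le G_{il}\le w_i$, and $G_{il}=0$ unless $d(\zeta_i,\zeta_l)\le H_i+H_l$. Therefore

$$\sum_{l:\,H_l\le H_i}G_{il}\le w_iN_i(2H_i)\le\kappa D_i^2 .$$

Also $|\bar f_i|\le LH_i^\alpha$. Let $c_j=\sum_i\omega_{ij}$. Assigning each pair $(i,l)$ to the index with the larger bandwidth, we obtain

$$\|\mathbf G\|^2\le2\kappa\sum_iw_iD_i^2,\qquad\sum_jc_j^2=\sum_{i,l}G_{il}\le2\kappa\sum_iD_i^2,$$

$$\|\mathbf W^T\bar{\mathbf f}\|^2=\bar{\mathbf f}^T\mathbf G\bar{\mathbf f}\le2\kappa L^2\sum_iD_i^2H_i^{2\alpha}.$$

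Now $\mathbf B=\mathbf W+\mathbf W^T-\mathbf W^T\mathbf W$ and $\|\mathbf W^T\mathbf W\|=\|\mathbf G\|$. The lemma follows from $\|\mathbf W\|^2\le\sum_iw_i$, $\sum_i|B_{ii}|\le3\sum_iw_i$, $s_j\le1+2c_j$ and $\mathbf A\mathbf f=\bar{\mathbf f}-\mathbf W^T\bar{\mathbf f}$. □

**Lemma 3** (Bentkus 2005) *Let $U_1,\dots,U_n$ be independent centred vectors in $\mathbb R^p$ whose sum has invertible covariance $\Psi$. For an absolute constant $c_0$ and every convex Borel set $\mathcal C$,*

$$\Big|P\Big(\sum_iU_i\in\mathcal C\Big)-N(0,\Psi)(\mathcal C)\Big|\le c_0p^{1/4}\sum_iE\|\Psi^{-1/2}U_i\|^3 .$$

**Lemma 4** *Assume (A1), $\alpha\le1$ and $t\ge1$, and put $\theta=\min\{L^2/2,1/(2D)\}$. There are an integer $J\ge1$ and functions $f_1,\dots,f_J$, with $f_jf_l=0$ for $j\ne l$, such that*

$$\frac{n\Gamma_n(t)}{3D^7}\le J\le\frac n2,\qquad f_j^2\le\frac\lambda2,\qquad\lambda\le\lambda_j:=n\int f_j^2\,d\mu\le D\lambda ,$$

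*where $\lambda=\theta\min(tn^{-1/2},J^{-1/2})$. Every function $f_u=\sum_ju_jf_j$, $u\in\{-1,1\}^J$, satisfies the inequality in (A3).*

*Proof* Put $w(r)=\min(1,\sqrt n\,r^{2\alpha}/t)$ and

$$r(z)=\inf\{r>0:\ n\varphi_z(r)w(r)\ge2\}.$$

These radii are positive and bounded, and the infimum is attained by right continuity.

Select centres $z_j$, with radii $r_j=r(z_j)$, as in Vitali's covering lemma. The candidates at step $j$ are the points $z$ with $d(z,z_l)>2r(z)+2r_l$ for all $l<j$. Choose a candidate whose radius exceeds half the supremum over the candidates. The balls $B(z_j,2r_j)$ are disjoint and $\mu_j:=\varphi_{z_j}(r_j)\ge2/n$. The procedure therefore stops after $J\le n/2$ steps.

A point $z$ eliminated at step $j$ has $r(z)\le2r_j$, and hence $d(z,z_j)\le6r_j$. Thus $\varphi_z(r_j/2)\ge D^{-4}\varphi_z(8r_j)\ge D^{-4}\mu_j$. Minimality of $r_j$ gives $w(r_j/2)<2D/(n\mu_j)$. Since $\gamma_{n,t}\le1$,

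$$\gamma_{n,t}(z)\le\frac1{n\varphi_z(r_j/2)}+w(r_j/2)\le\frac{3D^4}{n\mu_j}.$$

As $\varphi_{z_j}(6r_j)\le D^3\mu_j$, integration yields $\Gamma_n(t)\le3D^7J/n$.

Define

$$f_j(z)=\Big(\frac\lambda{n\mu_j}\Big)^{1/2}\min\Big\{1,\Big(2-\frac{d(z,z_j)}{r_j}\Big)_+\Big\}.$$

The bounds on $f_j^2$ and $\lambda_j$ follow from $n\mu_j\ge2$ and (A1). Between $z$ and $z'$, the second factor changes by at most $\min\{1,d(z,z')/r_j\}\le\{d(z,z')/r_j\}^\alpha$. Moreover $\lambda/(n\mu_j)\le\lambda w(r_j)/2\le\theta r_j^{2\alpha}/2$. So $f_j$ has Hölder constant at most $\sqrt{\theta/2}$. At most two terms contribute to $f_u(z)-f_u(z')$, and $2\sqrt{\theta/2}\le L$. □

### 5.2 Proof of Theorem 1

*Proof of (i)* Write $\mathbf X=\mathbf g+\boldsymbol\eta$. Let $Z_i^T$, $\xi_i^T$ and $a_i^T$ be the rows of $\mathbf A\mathbf X$, $\mathbf B\boldsymbol\eta$ and $\mathbf A\mathbf g$, so that $Z_i=\eta_i-\xi_i+a_i$. With $\sigma_i^2=E(\varepsilon_i^2\mid X_i,\zeta_i)\le M^{2/3}$, define

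$$\widehat\Sigma=\frac1n\mathbf X^T\mathbf A\mathbf X,\qquad\widehat\Omega=\frac1n\sum_i\sigma_i^2Z_iZ_i^T,\qquad b=\frac1{\sqrt n}\mathbf X^T\mathbf A\mathbf m .$$

Whenever $\widehat\Sigma$ is invertible,

$$\sqrt n(\widehat\beta_n-\beta)=\widehat\Sigma^{-1}\Big(n^{-1/2}\sum_iZ_i\varepsilon_i+b\Big).\tag{5.2}$$

Set

$$\Xi=\|\widehat\Sigma-\Sigma\|+\|\widehat\Omega-\Omega\|+\|b\|+n^{-3/2}\sum_i\|Z_i\|^3 .$$

Condition on all the $(X_i,\zeta_i)$. If $\Xi\le1/(2M)$, the eigenvalues of $\widehat\Sigma$ and $\widehat\Omega$ lie in $[1/(2M),C]$. By Lemma 3, the conditional law of (5.2) is then within $C\Xi$, on convex sets, of

$$N(\widehat\Sigma^{-1}b,\ \widehat\Sigma^{-1}\widehat\Omega\widehat\Sigma^{-1}).$$

The Kullback–Leibler divergence of this law from $N(0,V)$ is at most $C\Xi^2$. By Pinsker's inequality, their total variation distance is at most $C\Xi$. If $\Xi>1/(2M)$, we use the trivial bound 1. Hence

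$$\sup_{\mathcal C}\big|P\{\sqrt n(\widehat\beta_n-\beta)\in\mathcal C\}-N(0,V)(\mathcal C)\big|\le C\,E\min(1,\Xi).\tag{5.3}$$

Let $R=n^{-1}\sum_iD_i^3(n^{-1/2}+e_i)$. Since $R\ge n^{-1/2}$, Lemma 2 gives, for $f\in\{m,g_1,\dots,g_p\}$,

$$\sum_i|B_{ii}|+\|\mathbf B\|^2\le CnR,\qquad\sum_js_j^2\le Cn^2R^2,\qquad\|\bar{\mathbf f}\|^2+\|\mathbf A\mathbf f\|^2\le C\sqrt nR\le CnR^2.\tag{5.4}$$

We bound the four terms of $\Xi$ on the event $\{R\le1\}$, which depends only on the curves.

First, for $v_i=\eta_i$ and for $v_i=\sigma_i^2\eta_i$, we claim that

$$E'\Big\|\sum_iv_i\xi_i^T\Big\|=E'\Big\|\sum_{i,j}B_{ij}v_i\eta_j^T\Big\|\le CnR.\tag{5.5}$$

The diagonal contributes at most $C\sum_i|B_{ii}|$. Off the diagonal, write $v_i=E'v_i+v_i'$. Two terms of $\sum_{i\ne j}B_{ij}v_i'\eta_j^T$ are conditionally orthogonal unless they have the same unordered pair of indices. The conditional second moment of this sum is therefore at most $C\|\mathbf B\|^2\le C\sum_js_j^2$. The remaining sum is $\sum_j(\sum_{i\ne j}B_{ij}E'v_i)\eta_j^T$. Its terms are conditionally independent and centred, so its conditional second moment is also at most $C\sum_js_j^2$. Now (5.4) proves (5.5).

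Since $b=n^{-1/2}(\bar{\mathbf g}^T\bar{\mathbf m}+\boldsymbol\eta^T\mathbf A\mathbf m)$,

$$E'\|b\|\le n^{-1/2}\big(\|\bar{\mathbf g}\|\|\bar{\mathbf m}\|+C\|\mathbf A\mathbf m\|\big)\le CR.$$

Next,

$$n\widehat\Sigma-\sum_i\eta_i\eta_i^T=-\sum_i\eta_i\xi_i^T+\sum_i(\eta_ia_i^T+a_i\eta_i^T)+\bar{\mathbf g}^T\bar{\mathbf g},$$

$$\Big\|n\widehat\Omega-\sum_i\sigma_i^2\eta_i\eta_i^T\Big\|\le2\Big\|\sum_i\sigma_i^2\eta_i\xi_i^T\Big\|+C\sum_i\big(\|\eta_i\|\|a_i\|+\|a_i\|^2+\|\xi_i\|^2\big).$$

We have $E'\sum_i\|\eta_i\|\|a_i\|\le C\sqrt n\|\mathbf A\mathbf g\|$ and $E'\sum_i\|\xi_i\|^2\le C\|\mathbf B\|^2$. By (5.4) and (5.5), both differences have conditional expected norm at most $CnR$.

Finally, (5.1) and the inequality $\sum_ix_i^{3/2}\le(\sum_ix_i)^{3/2}$ for $x_i\ge0$ give

$$n^{-3/2}\sum_iE'\|Z_i\|^3\le C\big\{n^{-1/2}+(\|\mathbf B\|^2/n)^{3/2}+(\|\mathbf A\mathbf g\|^2/n)^{3/2}\big\}\le CR.$$

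Thus $E'\Xi\le E'\Xi_0+CR$ on $\{R\le1\}$, where

$$\Xi_0=\Big\|\frac1n\sum_i\eta_i\eta_i^T-\Sigma\Big\|+\Big\|\frac1n\sum_i\sigma_i^2\eta_i\eta_i^T-\Omega\Big\| .$$

By (A4), $E\Xi_0\le Cn^{-1/2}$. On $\{R>1\}$ we have $\min(1,\Xi)\le R$. So (5.3) is at most $C\,ER$. Lemma 1 and the Cauchy–Schwarz inequality, applied conditionally on $\zeta_i$, complete the proof. □

*Proof of (ii)* For any $r\ge0$, the value $k=N_i(r)$ has $H_{n,k}(\zeta_i)\le r$. The minimum of (2.2) is therefore at most $\Lambda_i\gamma_{n,t}(\zeta_i)$. Hence $e_i\le t\Lambda_i\gamma_{n,t}(\zeta_i)$, and the first bound follows from (i) and Lemma 1.

On $\mathcal P^0$, the vectors $\bar{\mathbf f}$ and $\mathbf A\mathbf f$ vanish. The proof of (i) then applies with $e_i$ replaced by $1/k_i\le\Lambda_i\gamma_{n,t}(\zeta_i)$, which gives the second bound. □

*Proof of (iii)* Here constants may also depend on $q$ and on the $q$th moment bounds. Choose $\epsilon>0$ so small that $\nu'=\min(\nu-\epsilon,\frac12-2\epsilon)>2/q$. By the hypotheses, Lemma 1 and the Borel–Cantelli lemma, the events

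$$\mathcal E_n=\Big\{\min_ik_i\ge n^\nu,\ \max_iD_i^3\le n^\epsilon,\ \sum_iH_i^{2\alpha}\le n^{1/2+\epsilon}\Big\}$$

almost surely occur for all large $n$. They depend only on the curves. On $\mathcal E_n$, Lemma 2 gives

$$\|\mathbf W\|^2+\|\mathbf B\|^2+\|\bar{\mathbf g}\|^2+\|\mathbf A\mathbf g\|^2+\|\mathbf A\mathbf m\|^2\le Cn^{1-\nu'}.$$

Put $U_n=n^{-1/2}\{\sum_i(a_i-\xi_i)\varepsilon_i+\boldsymbol\eta^T\mathbf A\mathbf m\}$. Apply (5.1) first to the errors, given all covariates, and then to the $\eta_j$, given the curves. With Minkowski's inequality, this yields on $\mathcal E_n$

$$E'\|U_n\|^q+E'\big(n^{-1}\|\mathbf W\boldsymbol\eta\|^2\big)^{q/2}\le Cn^{-q\nu'/2}.$$

The right side is summable, so $U_n\to0$ and $n^{-1}\|\mathbf W\boldsymbol\eta\|^2\to0$ almost surely. Since $\widetilde{\mathbf X}=\boldsymbol\eta-\mathbf W\boldsymbol\eta+\bar{\mathbf g}$, the strong law gives $\widehat\Sigma\to\Sigma$ almost surely.

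The bracket in (5.2) equals

$$n^{-1/2}\sum_i\eta_i\varepsilon_i+U_n+n^{-1/2}\bar{\mathbf g}^T\bar{\mathbf m}.$$

The last term is $O(n^{-1/2}\sum_iH_i^{2\alpha})=o(\sqrt{\log\log n})$. The Hartman–Wintner law for the i.i.d. vectors $\Sigma^{-1}\eta_i\varepsilon_i$ finishes the proof. □

### 5.3 Proof of Theorem 2

Write $\Delta=\Delta_n(T)$ and $\Delta^0=\Delta_n^0(T)$, so that $\Delta^0\le\Delta$. Let $P_0\in\mathcal P^0$ have $\beta=0$, and let $\Phi$ be the standard normal distribution function. We use only the first coordinate $T_1$ of $T$, half-lines, and laws with independent errors.

*Step 1: the term $n^{-1/2}$.* Let $0<a\le1/2$ and $h=\sqrt n/a$. Modify $P_0$ by replacing the error, with probability $h^{-3}$, by $\pm h$ with a symmetric sign. The third absolute moment is at most 3, so the new law belongs to $\mathcal P$. Its error variance $\sigma^2=1+h^{-1}-h^{-3}$ lies in $[1+a/(2\sqrt n),2]$.

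The laws of the two samples differ by at most $nh^{-3}=a^3/\sqrt n$ in total variation. Considering the event $\{\sqrt nT_1\le1\}$, we get

$$2\Delta\ge\Phi(1)-\Phi(1/\sigma)-a^3/\sqrt n\ge(ca-a^3)/\sqrt n .$$

A small fixed $a$ gives $\Delta\ge c/\sqrt n$.

Since $\Gamma_n(t)\le1$, this proves the theorem for $n$ below any fixed $n_0$. Also, (i) follows from this bound and (ii) with $t=1$: either $\Delta\ge\Delta^0>c\Gamma_n(1)$, or (ii) applies. It remains to prove (ii) for $n\ge n_0$, where $n_0\ge36$ is a large constant.

*Step 2: a mixture close to $P_0$.* Take the functions of Lemma 4. Let $Q_u\in\mathcal P$ have $\beta=0$, $m=g_1=f_u$ and $g_2=\dots=g_p=0$, with $(\eta,\varepsilon)$ standard normal and independent of $\zeta$. Then $V=\mathbf I$. Let $Q$ be the uniform mixture over $u$ of the laws of the sample, and put

$$\delta=J\lambda/\sqrt n=\theta\min\{tJ/n,(J/n)^{1/2}\}.\tag{5.6}$$

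Let $\mathbf x$ be the first column of $\mathbf X$. The likelihood ratio of $Q$ with respect to the law of the sample under $P_0$ is

$$\mathcal L=2^{-J}\sum_u\exp\{\mathbf f_u^T(\mathbf x+\mathbf Y)-\|\mathbf f_u\|^2\}.$$

Integrating the Gaussian variables and then the curves gives

$$E_0\mathcal L^2=2^{-J}\sum_u\Big\{\int\exp\Big(2\sum_ju_jf_j^2\Big)d\mu\Big\}^n .$$

Use $e^y\le1+y+y^2$ for $|y|\le1$, the bound $f_j^2\le\lambda/2$, and $\cosh y\le e^{y^2/2}$. They give

$$E_0\mathcal L^2\le\prod_je^{2\lambda\lambda_j}\cosh(2\lambda_j)\le\exp(4D^2J\lambda^2).$$

The exponent is at most $4D^2\theta^2\le1$. Hence

$$\chi^2:=E_0(\mathcal L-1)^2\le8D^2J\lambda^2=8D^2\delta^2n/J.\tag{5.7}$$

*Step 3: the parametric test is biased under $Q$.* Put $s=\mathbf x^T\mathbf Y/\sqrt n$ and $\psi^*=1\{s>0\}$. We show that

$$E_Q\psi^*\ge\tfrac12+c_1\delta\tag{5.8}$$

for an absolute constant $c_1>0$.

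Given $u$ and the curves, $\|\mathbf x+\mathbf Y\|^2/2$ and $\|\mathbf x-\mathbf Y\|^2/2$ are independent chi-square variables with $n$ degrees of freedom. Their noncentrality parameters are $2F$ and 0, where $F=\|\mathbf f_u\|^2$.

By the Poisson representation of the noncentral law, $2\mathbf x^T\mathbf Y$ is distributed as $U+\Theta-U'$, with three independent terms. Here $U$ and $U'$ are central chi-square variables with $n$ degrees of freedom. Given $F$, the variable $\Theta$ is central chi-square with $2\mathcal N$ degrees of freedom, where $\mathcal N$ is Poisson with mean $F$.

The difference $U'-U$ has the law of $2\sqrt UZ$, with $Z$ an independent standard normal variable. Since $P(U\le2n)\ge1/2$,

$$E_Q\psi^*-\tfrac12=P(0\le U'-U<\Theta)\ge\tfrac12E\big\{\Phi(\Theta/\sqrt{8n})-\tfrac12\big\}\ge c_1E\min(1,\Theta/\sqrt n).$$

Let $\bar\lambda=EF=\sum_j\lambda_j$. Then $J\lambda\le\bar\lambda\le D\theta\sqrt J\le\sqrt n/2$ and $\operatorname{Var}F\le n\int f_u^4\,d\mu\le\bar\lambda$. Consequently $E\Theta=2\bar\lambda$ and $E\Theta^2=4EF^2+8EF\le4\bar\lambda^2+12\bar\lambda$.

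Using $\min(1,y)\ge y-y^2/4$ and $n\ge36$, we find

$$E\min(1,\Theta/\sqrt n)\ge\frac{\bar\lambda}{\sqrt n}\Big(2-\frac{\bar\lambda+3}{\sqrt n}\Big)\ge\delta .$$

This proves (5.8).

*Step 4: $T$ nearly reproduces this test.* Put $\psi=1\{T_1>0\}$. Let $P_\pm\in\mathcal P^0$ have $\beta=\pm n^{-1/2}(1,0,\dots,0)^T$. Their likelihood ratios are $\mathcal L_\pm=\exp\{\pm s-\|\mathbf x\|^2/(2n)\}$.

By the definition of $\Delta^0$,

$$E_+\psi-E_-\psi\ge2\Phi(1)-1-2\Delta^0 .$$

By concavity of $\Phi$ on $[0,\infty)$,

$$E_+\psi^*-E_-\psi^*=2E\Phi(\|\mathbf x\|/\sqrt n)-1\le2\Phi(1)-1 .$$

Since $\psi^*=1\{\mathcal L_+>\mathcal L_-\}$, subtraction gives

$$E_0\big(|\psi^*-\psi|\,|\mathcal L_+-\mathcal L_-|\big)\le2\Delta^0.\tag{5.9}$$

Let $\boldsymbol\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of $\mathbf f_1,\dots,\mathbf f_J$. Its rank is at most $n/2$. By chi-square tail bounds, the event

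$$\mathcal E=\{\|\mathbf x\|^2\le2n,\ \|(\mathbf I-\boldsymbol\Pi)\mathbf x\|^2\ge n/4\}$$

has $P_0(\mathcal E^c)\le2e^{-cn}$. On $\mathcal E$ we have $|\mathcal L_+-\mathcal L_-|\ge2|s|/e$, so (5.9) yields

$$E_0(|\psi^*-\psi|\,|s|\,1_{\mathcal E})\le e\Delta^0.\tag{5.10}$$

*Step 5: transfer to $Q$.* Let $\mathcal G$ be the $\sigma$-field generated by the curves, $\mathbf x$ and $\boldsymbol\Pi\mathbf Y$. Both $\mathcal L$ and $\mathcal E$ are $\mathcal G$-measurable. Under $P_0$ and given $\mathcal G$, the variable $s$ is normal with variance $\|(\mathbf I-\boldsymbol\Pi)\mathbf x\|^2/n$. On $\mathcal E$, its conditional density is therefore at most 1.

For $v>0$, split according to whether $|s|\ge v|\mathcal L-1|$. Apply (5.10) where this holds and the density bound where it fails. The result is

$$E_0(|\psi^*-\psi|\,|\mathcal L-1|\,1_{\mathcal E})\le e\Delta^0/v+2v\chi^2 .$$

Optimise over $v$, use the Cauchy–Schwarz inequality on $\mathcal E^c$, and insert (5.7). This gives

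$$E_0(|\psi^*-\psi|\,|\mathcal L-1|)\le C\delta(n/J)^{1/2}\{(\Delta^0)^{1/2}+e^{-cn}\}.$$

Under every $Q_u$, the mean of $\psi$ is at most $\frac12+\Delta$. Also $|E_0(\psi^*-\psi)|\le\Delta^0$. Together with (5.8), these facts give

$$c_1\delta-\Delta\le E_Q(\psi^*-\psi)\le\Delta^0+C\delta(n/J)^{1/2}\{(\Delta^0)^{1/2}+e^{-cn}\}.$$

Suppose that $\Delta^0\le c_2\Gamma_n(t)$. By Lemma 4, $\Delta^0\le3D^7c_2J/n$. If $c_2$ is small and $n_0$ is large, the last term of the display is at most $c_1\delta/2$. Thus $\Delta\ge c_1\delta/4$. Assertion (ii) follows from (5.6) and $J/n\ge\Gamma_n(t)/(3D^7)$. □

### 5.4 Proof of Corollary 1

*Proof of (i)* Regular variation implies (A1). Potter's bounds (Bingham et al. 1987, Theorem 1.5.6) and monotonicity give

$$\phi(r)/\phi(h)\ge c(r/h)^{\tau/2},\qquad0<h\le r\le r_0 .$$

Let $h=\phi^{-1}(k/n)$. If $H_i>0$, then $N_i(H_i/2)<k$, so $\phi(H_i/2)\le C\Lambda_i\phi(h)$. Hence $H_i\le C\Lambda_i^{2/\tau}h$. Theorem 1(i) and Lemma 1 give the bound on $\Delta_n$.

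In the second statement $h\to0$. For a large constant $C$ and large $n$, we then have $\inf_z\varphi_z(Ch)\ge4k/n$. Chernoff's bound gives $P(\max_iH_i>Ch)\le ne^{-k/4}$, which is summable. So Theorem 1(iii) applies. □

*Proof of (ii) and (iii)* Balancing $1/(nr^\tau)$ against $\sqrt n\,r^{2\alpha}/t$ gives, for $1\le t\le n$,

$$\Gamma_n(t)\asymp\min\{1,\ t^{-\tau/(2\alpha+\tau)}n^{-\rho}\}.$$

With $t=1$, Theorems 1 and 2 give the orders in (ii). Part (i) shows that $k=\lceil n^\rho\rceil$ attains them.

In (iii) we have $0<\rho<1/2$, and the optimal order for $\alpha'$ is $n^{-\rho'}$ with $\rho'>\rho$. Since $\mathcal P^0$ lies in both classes, $\Delta_n^0(T)=O(n^{-\rho'})$. Take $t=n^a$ with $a>0$ so small that $n^{-\rho'}=o(\Gamma_n(t))$ and $t^2\Gamma_n(t)\to0$. For large $n$, Theorem 2(ii) gives

$$\Delta_n(T)\ge c\,t\,\Gamma_n(t)\asymp n^{-\rho+2\alpha a/(2\alpha+\tau)}.\qquad\square$$
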